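\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Bx}{\mathcal{B}}

\begin{document}

\title[Undecidability for block Kaczmarz with inequalities]{Convergence of the Double Block Kaczmarz Method for Inequalities Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The double block Kaczmarz method of Briskman and Needell selects a random block of linear inequalities and enforces the violated ones as equations. They proved that it converges linearly when the row paving is obtuse, and asked about more general geometric conditions. We show that, in exact arithmetic, no decidable condition is both necessary and sufficient. For every $\delta>0$, linear convergence is undecidable for feasible systems with four blocks, each within $\delta$ of orthonormal, and Hoffman constant $L=O(1/\delta)$. The order of $L$ is optimal. Within the same class we construct one system on which the method converges almost surely from every starting point but arbitrarily slowly, and one matrix for which convergence from every starting point is $\Pi^1_1$-complete as a single entry of the right-hand side varies. Convergence from a given rational point is undecidable for one fixed system with two nearly orthonormal blocks.
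\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a linear system by projecting onto one equation at a time. Strohmer and Vershynin \cite{SV} showed that a random choice of equations gives a linear rate in expectation. Leventhal and Lewis \cite{LL} obtained such a rate for inequalities, and Needell and Tropp \cite{NT} obtained one for blocks of equations. Briskman and Needell \cite{BN} combined these analyses and also proposed a block step for inequalities. That step can move the iterate away from the feasible set, so their guarantee for it assumes an \emph{obtuse} row paving. They left open the search for more general geometric properties of the system under which the full block method can be used. Here we show that this search cannot end in an exact test. With blocks arbitrarily close to orthonormal, the method can simulate any computation, and its convergence depends on the outcome.

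\subsection{Model and Notation}

We study a system $Ax\le b$ with non-empty solution set $S$. The real $n\times d$ matrix $A$ is \emph{standardized}, meaning that its rows have unit norm. Our examples need no equality constraints. A system is \emph{rational} if it is obtained by normalizing inequalities with rational coefficients; these coefficients are the input in all decision problems below.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $y^+$ for the entrywise positive part, and $d(x,S)$ for the distance from $x$ to $S$. The \emph{Hoffman constant} of the system is the least $L$ such that
\begin{equation}\label{hoffman}
d(x,S)\le L\,\norm{(Ax-b)^+}\qquad\text{for all }x\in\R^d.
\end{equation}
It is finite by Hoffman's theorem \cite{Hof}. We take $L$ for the given right-hand side $b$, which is all that the proofs in \cite{LL,BN} use. The letter $C$ denotes constants that may depend on the system.

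\subsection{Block Kaczmarz for Inequalities}

Let $T=\{\tau_1,\dots,\tau_m\}$ be a partition of the rows. The step associated with $\tau_i$ is
\begin{equation}\label{step}
F_i(x)=x+A_\sigma^\dagger(b_\sigma-A_\sigma x),\qquad \sigma=\{l\in\tau_i:\langle a_l,x\rangle>b_l\},
\end{equation}
with $F_i(x)=x$ if $\sigma$ is empty. In the absence of equalities, the double block Kaczmarz method of \cite[Section 3]{BN} is
\[
x_j=F_{i_j}(x_{j-1}),\qquad i_1,i_2,\dots\text{ independent and uniform on }\{1,\dots,m\}.
\]
We refer to this iteration, carried out in exact arithmetic, as \emph{the method}.

The partition is an $(m,\beta)$ row paving if $\norm{A_\tau}^2\le\beta$ for every block. Obtuseness is an angle condition on the blocks which ensures that a step never increases the distance to a feasible point. Under it, \cite[Theorem 3.2]{BN} gives
\begin{equation}\label{BNrate}
\E\, d(x_j,S)^2\le\Big[1-\frac1{L^2\beta m}\Big]^j d(x_0,S)^2 .
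\end{equation}
The same argument applies to orthonormal blocks, for which \eqref{step} is the projection onto $\{x: A_{\tau_i}x\le b_{\tau_i}\}$. We consider small perturbations of that case.

\begin{definition}
For $0\le\delta<1$, the paving $T$ is \emph{$\delta$-orthonormal} if $\norm{A_\tau A_\tau^*-I}\le\delta$ for each $\tau\in T$.
\end{definition}

These are the pavings that are used for equations. Every standardized matrix has one with $m=O(\delta^{-2}\norm{A}^2\log(1+n))$; see \cite{NT}. They satisfy $\beta\le1+\delta$, and the rows of each block are linearly independent. Hence $F_i(x)$ is the orthogonal projection of $x$ onto the affine space where the violated rows of $\tau_i$ are tight. In particular, the step does not depend on the scaling of the rows.

\begin{definition}
The method \emph{converges from} $x_0$ if $d(x_j,S)\to0$ almost surely. It \emph{converges globally} if it converges from every $x_0\in\R^d$. It \emph{converges linearly} if there are $C<\infty$ and $\rho<1$ such that
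\[
\E\, d(x_j,S)^2\le C\rho^j\, d(x_0,S)^2\qquad\text{for all }x_0\text{ and }j.
\]
A point $x_0$ is \emph{trapped} if $d(x_j,S)\ge1$ for all $j$ and for every sequence of blocks.
\end{definition}

Linear convergence implies global convergence, and a trapped point rules out both.

\subsection{Contribution}

We determine what remains of \eqref{BNrate} when obtuseness is replaced by $\delta$-orthonormality and there are four blocks. If $\delta L$ is a small constant, a short perturbation argument retains the bound up to a constant in the rate. Our main result is that once $\delta L$ is allowed to be a large constant, it is undecidable whether the method converges linearly with \emph{any} constants. Among the systems on which it does, the number of iterations needed to halve the error exceeds every computable bound, although $m$, $\beta$ and $L$ stay bounded.

Weaker conclusions do not help. Global convergence implies no rate at all, even for a fixed system, and for a fixed matrix it cannot be characterized by any formula of first-order arithmetic.

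Failure of the method was observed numerically in \cite{BN}. Later block methods for inequalities \cite{ZLX,ZHN} avoid obtuseness by replacing \eqref{step} with an averaged step. To our knowledge, neither undecidability nor arbitrarily slow convergence was known for a Kaczmarz method on a finite feasible linear system.

\subsection{Organization}

Section~\ref{sec:main} states and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:norate} treats convergence without a rate. Section~\ref{sec:end} discusses related work and open questions. Three of the proofs are in the appendices.

\section{Analysis of the Method for Nearly Orthonormal Pavings}\label{sec:main}

Fix a rational $\delta\in(0,1)$. By a \emph{$\delta$-system} we mean a feasible rational system with Hoffman constant $L\le 5200/\delta$, together with a $\delta$-orthonormal paving into four blocks.

A configuration of a one-tape Turing machine consists of any state and any contents of its two-way infinite tape. The machine is \emph{mortal} if it halts from every configuration. Hooper \cite{Hoo} proved that mortality is undecidable.

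\begin{theorem}[Undecidability]\label{thm:main}
There is an algorithm that converts a Turing machine $M$ into a $\delta$-system with the following properties.
\begin{enumerate}
\item If $M$ is mortal, the method converges linearly.
\item If $M$ is not mortal, there is a trapped point.
\end{enumerate}
Consequently, linear convergence and global convergence are both undecidable for $\delta$-systems.
\end{theorem}

\noindent\emph{Remarks.}

\noindent\textbf{1.} Every decidable sufficient condition for convergence must therefore reject some $\delta$-systems on which the method converges linearly. This holds even if the condition uses all of $A$, $b$ and $T$.

\noindent\textbf{2.} The systems themselves are easy. Two of the four blocks are the upper and lower bounds on the variables, and $S$ is a product of intervals.

\noindent\textbf{3.} We have not optimized the constant $5200$, but by the next proposition the order $1/\delta$ cannot be reduced.

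\begin{proposition}\label{prop:small}
Consider a feasible system with a $\delta$-orthonormal paving into $m$ blocks. If $\delta\le 1/2$ and $\delta L\sqrt m\le1/15$, then $\E\, d(x_j,S)^2\le[1-1/(3L^2m)]^j\,d(x_0,S)^2$.
\end{proposition}

\begin{proof}
Let $x_\star$ be the point of $S$ nearest to $x$, and let $D=\norm{x-x_\star}$. With $\sigma$ as in \eqref{step}, put $G=A_\sigma A_\sigma^*$, $r=A_\sigma x-b_\sigma\ge0$ and $c=b_\sigma-A_\sigma x_\star\ge0$. Then $\langle r,c\rangle\ge0$, $\norm{c}\le\norm{r+c}\le\sqrt{3/2}\,D$ and $\norm{G^{-1}-I}\le2\delta$. Hence
\[
\norm{F_i(x)-x_\star}^2=D^2-\langle r,G^{-1}r\rangle-2\langle r,G^{-1}c\rangle\le D^2-\tfrac23\norm r^2+5\delta D\norm r .
\]
Let $R=\norm{(Ax-b)^+}$. Summed over the blocks, $\norm r^2$ gives $R^2$ and $\norm r$ gives at most $\sqrt m R$. Since $D\le LR$, the average of the right side is at most $D^2-R^2/(3m)\le[1-1/(3L^2m)]D^2$.
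\end{proof}

The \emph{halving time} of a paved system is the least $j\ge1$ such that $\E\,d(x_j,S)^2\le\frac12d(x_0,S)^2$ for all $x_0$. Under \eqref{BNrate} it is $O(L^2\beta m)$.

\begin{corollary}\label{cor:time}
No computable function of the input bounds the halving time of those $\delta$-systems on which the method converges linearly.
\end{corollary}

\begin{proof}
For a given $j$, the inequality defining the halving time is a first-order sentence about the ordered field $\R$, so it is decidable \cite{Tar}. For the systems of Theorem~\ref{thm:main}, it holds for some $j$ exactly when $M$ is mortal. A computable bound on $j$ would therefore decide mortality.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We first make the method simulate a simple kind of automaton, whatever the order of the blocks. We then show that arbitrary starting points produce no other long-term behavior. Finally we program the automaton. Throughout,
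\[
\gamma=\delta/100,\qquad \kappa=\gamma/4 .
\]

\subsection{Probe Automata}

A \emph{probe automaton} has a register $z\in Z=[-1,1]^k$ and a finite set $O$ of \emph{probes}. Probe $o$ is a rational affine function $\ell_o(z)=\langle w_o,z\rangle-\theta_o$, and using it changes the register to
\[
R_oz=z-\frac{\ell_o(z)}{1+\norm{w_o}^2}\,w_o .
\]
This divides $\ell_o(z)$ by $1+\norm{w_o}^2$, so it preserves the sign of $\ell_o(z)$. We require that $R_oZ\subset Z$ and that $|\ell_o|<1$ on $Z$, and also that
\begin{equation}\label{weight}
\sum_{o\in O}\norm{w_o}^2\le\kappa^2 .
\end{equation}

The control is a finite directed graph with states $Q$ and edges $E$. Each state $q$ is assigned a probe $o(q)$. It has either a single outgoing edge labelled $*$, or at most one outgoing edge with each of the labels $+$ and $-$. A step from $(q,z)$ replaces $z$ by $R_{o(q)}z$ and follows the edge labelled $*$ or labelled by the sign of $\ell_{o(q)}(z)$. If there is no such edge, the automaton halts. The value zero matches neither $+$ nor $-$.

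For use in Section~\ref{sec:norate}, some probes may be declared \emph{fragile}. A state with a fragile probe has only a $+$ edge. Whenever the automaton is about to follow that edge, it halts instead with probability $1/2$, independently of the past.

\subsection{The System of an Automaton}

The variables are $x=(t,h,u,v,y,z)$, where
\[
t,h\in\R,\qquad u\in\R^{Q\sqcup O},\qquad v\in\R^E,\qquad y\in\R^O,\qquad z\in\R^k .
\]
The pair $(t,h)$ acts as a clock. The vectors $u$ and $v$ mark the current state and edge, $y$ receives the value of a probe, and $z$ holds the register scaled by $\eps^2$, for a small $\eps>0$ chosen below.

An edge with head $q$ is said to \emph{enter} both $q$ and $o(q)$. For $p\in Q\sqcup O$, $o\in O$, and an edge $e$ with tail $q$, define the affine functions
\begin{gather*}
s=1/\eps-t+\kappa h,\qquad \hat\ell_o(z)=\langle w_o,z\rangle-\eps^2\theta_o,\qquad
f_e=\begin{cases}2u_q&\text{if $e$ has label $*$},\\ u_q\pm y_{o(q)}&\text{if $e$ has label $\pm$},\end{cases}\\
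g_p=2\sum_{e\text{ enters }p}v_e-2\sum_{e\text{ does not enter }p}v_e,\qquad
\psi_p=u_p-1+\eps g_p+(1-\eps)\eps s .
\end{gather*}
Block 1 reads the value of a probe. It consists of the inequalities
\begin{align}
t&\le0,\tag{R1}\\
u_p+\eps t&\le0&&(p\in Q\sqcup O),\tag{R2}\\
y_o+\eps t&\le0&&(o\in O),\tag{R3}\\
v_e-1+\eps f_e+(1-\eps)\eps t&\le0&&(e\in E).\tag{R4}
\end{align}
Block 2 writes the value of the next probe. It consists of
\begin{align}
s&\le0,\tag{W1}\\
v_e+\eps s&\le0&&(e\in E),\tag{W2}\\
h+\eps\textstyle\sum_{e}v_e&\le0,\tag{W3}\\
\psi_p&\le0&&(p\in Q\sqcup O),\tag{W4}\\
y_o-\hat\ell_o(z)+\eps\psi_o&\le0&&(o\in O).\tag{W5}
\end{align}
Put $h_\star=-1/(\eps\kappa)$. Blocks 3 and 4 consist of the upper and the lower bounds, respectively, of the box $\Bx$ given by
\[
0\le t\le1/\eps,\qquad h_\star\le h\le0,\qquad 0\le u_p,v_e\le1,\qquad -\eps^2\le y_o\le\eps^2,\qquad z\in\eps^2Z,
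\]
except that the upper bound on $y_o$ is $0$ when $o$ is fragile. Thus $\Pi=F_4\circ F_3$ is the projection onto $\Bx$. We will often use that $|\hat\ell_o|<\eps^2$ on $\eps^2Z$ and that
\begin{equation}\label{clock}
s+t=\kappa(h-h_\star).
\end{equation}

For $i=1,2$, write the coefficient matrix of block $i$, before normalization, as $B_i=J_i+\Gamma_i$. Here the rows of $J_1$ are the functionals $t,u_p,y_o,v_e$, and the rows of $J_2$ are $-t,v_e,h,u_p,y_o$, in the order of the displays. Each $J_i$ has orthonormal rows. Apart from the entry $\kappa$ in (W1) and the vectors $-w_o$ in (W5), all entries of $\Gamma_i$ are $O(\eps)$. We choose a rational $\eps$ such that these entries have Frobenius norm at most $\gamma/2$ and
\begin{equation}\label{epschoice}
\eps\le\kappa^2/4,\qquad \eps|E|\le1 .
\end{equation}
By \eqref{weight} we then have $\norm{\Gamma_i}\le\gamma$. The choice of $\eps$ is effective and does not depend on the numbers $\theta_o$.

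\begin{lemma}\label{lem:system}
These four blocks form a $\delta$-system, and
\[
S=\{x\in\Bx:\ t=0,\ h=h_\star,\ u=0,\ v=0,\ y\le0\}.
\]
In particular, $d(x,S)\ge1$ whenever $h=0$.
\end{lemma}

\begin{proof}
The row norms and singular values of $B_i$ lie in $[1-\gamma,1+\gamma]$. After normalization the singular values lie between $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$, so the Gram matrix is within $5\gamma\le\delta$ of $I$. Blocks 3 and 4 are orthonormal.

On $\Bx$, the inequalities (R1)--(R3), (W1) and (W2) are equivalent to the stated conditions, by \eqref{clock}. Under these conditions the other inequalities hold strictly.

To bound $L$, let $R(x)$ be the norm of the vector of positive parts of the left sides in blocks 1 and 2. If $x\in\Bx$, then $t\ge0$ and $s\ge-t$, so
\[
\norm{(t,u,y^+)}\le R(x),\qquad \norm v\le R(x)+\eps\sqrt{|E|}\,t\le2R(x),\qquad h-h_\star\le2R(x)/\kappa .
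\]
Hence $d(x,S)\le3R(x)/\kappa$ on $\Bx$. For general $x$ put $\eta=\norm{(Ax-b)^+}$. Then $\norm{x-\Pi x}\le\eta$ and $R(\Pi x)\le R(x)+2\norm{x-\Pi x}\le4\eta$. It follows that $d(x,S)\le(1+12/\kappa)\eta\le5200\,\eta/\delta$.
\end{proof}

\subsection{The Simulation}

In each of the following situations, the affine space onto which we project is a Cartesian product, so the step can be computed exactly.

\begin{lemma}\label{lem:steps}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $t=1/\eps$, $v=0$, $u\ge0$ and $\norm y_\infty\le\eps^2$. Then $F_1$ sets $t$, $u$ and $y$ to zero, sets $v_e=1$ for the edges with $f_e>1$, and changes nothing else.
\item[(b)] Suppose that $s>0$ and $v\ge0$. Then $F_2$ sets $v=0$. It sends $(t,h)$ to $(1/\eps,0)$ if \textup{(W3)} is violated, and otherwise to its orthogonal projection onto the line $s=0$.
\item[(c)] Suppose that $t=h=0$, $u=0$, $y=0$, $z\in\eps^2Z$, and that $v$ is the indicator of a non-empty set of edges. Then $F_2$ sets $(t,h)=(1/\eps,0)$ and $v=0$, and sets $u_p=1$ for those $p$ entered by a strict majority of these edges. At most one state and one probe qualify. If a probe $o$ qualifies, then $z$ becomes $z'=\eps^2R_o(z/\eps^2)$ and $y_o$ becomes $\hat\ell_o(z')$. Nothing else changes.
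\end{enumerate}
\end{lemma}

\begin{proof}
(a) All of (R1)--(R3) are violated, and they are tight exactly when $t$, $u$ and $y$ vanish. The left side of (R4) equals $\eps(f_e-1)$ at the given point. When $t$, $u$ and $y$ vanish, (R4) is tight exactly when $v_e=1$.

(b) All of (W1) and (W2) are violated, and they are tight exactly when $s=0$ and $v=0$. Given these equations, tightness of (W3) means $h=0$, tightness of (W4) means $u_p=1$, and tightness of (W5) is an equation in $(u,y,z)$ alone. So the projection acts separately on $(t,h)$, on $v$, and on $(u,y,z)$.

(c) Part (b) applies, with (W3) violated. Since $s=1/\eps$, the left side of (W4) is $\eps(g_p-1)$ and that of (W5) is $\eps^2(g_o-1)-\hat\ell_o(z)$. Each $g_p$ is an even integer and $|\hat\ell_o(z)|<\eps^2$. Hence the violated rows of (W4) and (W5) are those whose index is entered by a strict majority. Their equations reduce to $u_p=1$ and $y_o=\hat\ell_o(z)$. The projection of $(z,0)$ onto the graph of $\hat\ell_o$ is $(z',\hat\ell_o(z'))$.
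\end{proof}

For an edge $e$ and $z\in Z$, let
\[
X(e,z)=(0,0,0,\mathbf 1_e,0,\eps^2z).
\]
We call these points \emph{live}. A point of $\Bx$ is \emph{dead} if $u=0$, $v=0$, $y\le0$ and $s\ge0$.

\begin{lemma}\label{lem:sim}
Let $e$ have head $q$. Start at $X(e,z)$, and run any sequence of blocks up to the first use of block 1 that follows a use of block 2. Then $h=0$ throughout. The final point is $X(e',R_{o(q)}z)$ if the step of the automaton from $(q,z)$ follows the edge $e'$, and it is dead if that step halts. The random halt at a fragile probe corresponds to the event that block 3 is used between the first use of block 2 and the final step.
\end{lemma}

\begin{proof}
Write $o=o(q)$. At $X(e,z)$ blocks 1, 3 and 4 are satisfied, so nothing happens until block 2 is used. By Lemma~\ref{lem:steps}(c), that step leads to the point $Y$ with $t=1/\eps$, $h=0$, $v=0$, $u=\mathbf 1_q+\mathbf 1_o$, register $z'=\eps^2R_oz$, and $y=\hat\ell_o(z')\mathbf 1_o$.

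At $Y$ we have $s=0$ and $\psi_p=u_p-1$. Row (W5) is tight for $o$, and for any other probe its left side is less than $\eps^2-\eps$. So block 2 is satisfied. So are blocks 3 and 4, unless $o$ is fragile and $y_o>0$. In that case block 3 sets $y_o=0$, after which blocks 2, 3 and 4 are all satisfied.

When block 1 is used, Lemma~\ref{lem:steps}(a) applies. We have $f_{e'}>1$ exactly when $e'$ leaves $q$ and its label is $*$ or the sign of $y_o$. If there is no such edge, then $t$, $h$, $u$, $v$ and $y$ all vanish after the step, and the point is dead.
\end{proof}

With uniformly random blocks, the event in the lemma has probability $1/2$. The method thus simulates the automaton exactly. Each step of the automaton takes at least two iterations, and eight on average. After the automaton halts, the clock runs down.

\begin{lemma}\label{lem:dead}
Each $F_i$ maps dead points to dead points. There are $C$ and $\rho<1$ such that $\E\,d(x_j,S)^2\le C\rho^j$ for every dead $x_0$.
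\end{lemma}

\begin{proof}
At a dead point $t,s\in[0,1/\eps]$, by \eqref{clock}. The left side of (R4) is therefore at most $\eps^3-\eps$, and $\psi_p\le-\eps$. It follows that (R4) and (W3)--(W5) hold. Rows (R2) and (R3) can be violated only together with (R1), and (W2) only together with (W1). So $F_1$ projects $(t,h)$ onto the line $t=0$ and may set some entries of $y$ to zero, while $F_2$ projects $(t,h)$ onto the line $s=0$. Both maps preserve the conditions $t\ge0$, $s\ge0$, $h\le0$, and these imply the bounds on $t$ and $h$ in $\Bx$. The maps $F_3$ and $F_4$ do nothing.

The two lines are distinct and meet at $(0,h_\star)$, and $d(x,S)=\norm{(t,h-h_\star)}$ at dead points. Hence each iteration reduces the expected squared distance by a fixed factor.
\end{proof}

\subsection{Arbitrary Starting Points}

We need three general facts, which are proved in Appendix~\ref{app:general}. For the method started at $x$, put $V(x)=\sum_{j\ge0}\E\,d(x_j,S)^2$. If $V(x)$ is finite, the method converges from $x$.

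\begin{lemma}\label{lem:general}
For any feasible system with a $\delta$-orthonormal paving, the following hold.
\begin{enumerate}
\item[(a)] There are $r_0>0$ and $C$ such that $V(x)\le C\,d(x,S)^2$ whenever $d(x,S)\le r_0$.
\item[(b)] If $V(x)\le C\,d(x,S)^2$ for all $x$, then the method converges linearly.
\item[(c)] There is $C$ such that $\norm{F_i(x)}^2\le\norm x^2+C$ for all $x$ and $i$.
\end{enumerate}
\end{lemma}

We return to the system of an automaton. Call a point \emph{regular} if it is live, dead, or within distance $r_0$ of $S$.

\begin{lemma}\label{lem:reset}
There is $N_0$ such that, from every $x\in\R^d$, some sequence of at most $N_0$ blocks leads to a regular point.
\end{lemma}

\begin{proof}
After applying $\Pi$ we may assume that $x\in\Bx$.

\emph{Case 1: $h>h_\star$.} If $t>0$, apply $\Pi F_1$. This makes $t=0$, and it leaves $h$ unchanged because $h$ does not occur in block 1. Now $t=0$ and $0<s\le1/\eps$. Apply $\Pi F_2$ and use Lemma~\ref{lem:steps}(b).

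Suppose that (W3) was satisfied. Then $F_2$ produces $v=0$, $s=0$, $h\le0$ and $0<\eps t\le1/(1+\kappa^2)$, and $\Pi$ does not alter these coordinates. Since $f_e\le2$ on $\Bx$, the left side of (R4) is now at most $-1+2\eps+1/(1+\kappa^2)$, which is negative by \eqref{epschoice}. Rows (R1) and (R2) are violated, and so is (R3) whenever $y_o\ge0$. Hence $F_1$ leads to a dead point.

Suppose that (W3) was violated. Then we are at a point of $\Bx$ with $t=1/\eps$, $h=0$ and $v=0$. By Lemma~\ref{lem:steps}(a), $F_1$ leads to a point with $t=h=0$, $u=0$, $y=0$ and $v\in\{0,1\}^E$. If $v=0$, this point is dead. Otherwise apply $F_2$. By Lemma~\ref{lem:steps}(c), at most one state then has $u_q=1$ and the others have $u_q=0$, so at most one edge has $f_e>1$. One more application of $F_1$ gives a live or dead point.

\emph{Case 2: $h=h_\star$.} We compare $F_i$ with a step along the coordinate axes. For $i=1,2$, let $r$ be the vector of left sides of block $i$ at $x$, and put $G_i(x)=x-J_i^*r^+$. Any row submatrix $B_\sigma$ of $B_i$ has singular values in $[1-\gamma,1+\gamma]$, so $\norm{B_\sigma^\dagger-B_\sigma^*}\le3\gamma$ and $\norm{B_\sigma^\dagger-J_\sigma^*}\le4\gamma$. Also $\norm{r^+}\le(1+\gamma)d(x,S)$. As $\Pi$ is nonexpansive, for every $x$ we get
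\begin{equation}\label{approx}
\norm{\Pi F_i(x)-\Pi G_i(x)}\le5\gamma\,d(x,S).
\end{equation}

In the present case $D:=d(x,S)=\norm{(t,u,v,y^+)}$. The point $\Pi G_1(x)$ has $t=0$, $u=0$ and $y\le0$, and its entries $v_e$ are no larger than those of $x$. By \eqref{approx}, the point $x'=\Pi F_1(x)$ satisfies
\[
\norm{(t',u',(y')^+)}\le5\gamma D,\qquad d(x',S)\le(1+5\gamma)D .
\]
Moreover $h'=h_\star$, so $s'=-t'$, and (W1) and (W3) hold at $x'$. Thus $G_2$ leaves $t'$, $h'$ and $z'$ unchanged, does not increase $u'$ or $y'$, and makes each $v_e$ at most $\eps t'$. By \eqref{epschoice} we obtain $d(\Pi G_2(x'),S)\le10\gamma D$. Using \eqref{approx} again,
\[
d(\Pi F_2(x'),S)\le10\gamma D+5\gamma(1+5\gamma)D\le D/2 .
\]
The box is bounded. After a bounded number of repetitions we are therefore either within $r_0$ of $S$ or in Case 1.
\end{proof}

\begin{proposition}\label{prop:transfer}
The $\delta$-system of a probe automaton has the following properties.
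\begin{enumerate}
\item[(a)] If the automaton halts almost surely from every $(q,z)\in Q\times Z$, then the method converges globally.
\item[(b)] If it halts within a number of steps bounded independently of $(q,z)$, then the method converges linearly.
\item[(c)] Let $x_0=X(e,z)$, where $e$ has head $q$. Then $\Prob\{d(x_j,S)\ge1\}$ is at least the probability that the automaton survives $j$ steps from $(q,z)$. If there are no fragile probes and it never halts from $(q,z)$, then $x_0$ is trapped.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\zeta$ be the first time at which the iterate is regular. By Lemma~\ref{lem:reset}, for every starting point,
\[
\Prob\{\zeta>iN_0\}\le(1-4^{-N_0})^i .
\]
By Lemmas~\ref{lem:dead} and~\ref{lem:general}(a), $V$ is bounded on the dead points and on the points within $r_0$ of $S$. Under the hypothesis of (a), Lemma~\ref{lem:sim} shows that a live point leads almost surely to a dead one. The Markov property now gives (a).

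Under the hypothesis of (b), the passage from a live point to a dead one takes bounded expected time and stays in a bounded set. So $V$ is bounded on all regular points. Since $S$ is bounded, Lemma~\ref{lem:general}(c) gives $d(x_j,S)^2\le C(1+j+d(x_0,S)^2)$. Therefore
\[
V(x_0)\le C+C\sum_{j\ge0}\big(1+j+d(x_0,S)^2\big)\Prob\{\zeta>j\}\le C'\big(1+d(x_0,S)^2\big).
\]
We use this bound when $d(x_0,S)>r_0$, and Lemma~\ref{lem:general}(a) otherwise. Then Lemma~\ref{lem:general}(b) gives (b).

Part (c) follows from Lemmas~\ref{lem:system} and~\ref{lem:sim}, since $h=0$ until the automaton halts.
\end{proof}

\subsection{Stacks and the Proof of the Main Theorem}

Let $\Omega$ be the set of infinite binary sequences that are not eventually constant. A \emph{stack program} is a finite flowchart acting on $k_0$ stacks, each holding an element of $\Omega$. Its instructions are: push a symbol; pop a symbol and branch on it; halt; and \emph{toss}, which halts with probability $1/2$ and otherwise continues. A \emph{configuration} is any instruction together with any stack contents.

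\begin{lemma}\label{lem:stack}
From a stack program one can compute a probe automaton, with a fragile probe only if the program tosses, such that the following hold.
\begin{enumerate}
\item[(a)] From any $(q,z)$, after a bounded number of steps the automaton follows the run of the program from some configuration, except that it may halt early. Each instruction takes at least one step and at most a bounded number of steps.
\item[(b)] For every configuration there are an edge $e$ and $z\in Z$ such that the automaton, started at the head of $e$ with register $z$, follows the run from that configuration without halting early.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a rational $\omega>0$ with $(6k_0+4)\omega^2\le\kappa^2$. Each stack receives its own pair of register coordinates, which we write as $(z_1,z_2)$, and the four probes
\[
\omega z_1,\qquad \omega z_2,\qquad \omega(z_1+z_2),\qquad \omega(z_1-z_2).
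\]
If the program tosses, we add a fragile copy of the probe $\omega z_1$ of the first stack. Then \eqref{weight} holds with $3\omega^2$ to spare. Each $R_oz$ lies between $z$ and its projection onto $\{\ell_o=0\}$, and that projection is in $Z$. So $R_oZ\subset Z$, and also $|\ell_o|\le2\omega<1$ on $Z$.

\emph{Encoding.} Choose an integer $\nu$ such that $\lambda=(1+\omega^2)^{-\nu}\le1/3$, and put $\lambda'=(1+2\omega^2)^{-\nu}$. Probing $z_2$ a total of $\nu$ times applies the linear map $P_0$ that fixes $z_1$ and multiplies $z_2$ by $\lambda$. Probing $z_1-z_2$ a total of $\nu$ times applies the map $P_1$ that fixes $z_1+z_2$ and multiplies $z_1-z_2$ by $\lambda'$. In the same way, the other two probes give $\lambda P_0^{-1}$ and $\lambda'P_1^{-1}$. Positive scalar factors will play no role, and we ignore them.

Let $K=\{0<z_2<z_1\}$. On the slopes $z_2/z_1\in[0,1]$, the maps $P_0$ and $P_1$ induce increasing continuous maps $\phi_0$ and $\phi_1$ with
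\[
\phi_0(0)=0,\qquad\phi_0(1)=\lambda\le\tfrac13,\qquad \phi_1(0)=\tfrac{1-\lambda'}{1+\lambda'}\ge\tfrac12,\qquad\phi_1(1)=1 .
\]
So $P_0K$ and $P_1K$ are disjoint subsets of $K$. The \emph{itinerary} of a vector in $\R^2$ is the longest word $c_1c_2\cdots$, possibly empty or infinite, such that the vector lies in $P_{c_1}\cdots P_{c_i}K$ for every non-empty prefix $c_1\cdots c_i$. An infinite itinerary belongs to $\Omega$, because $\bigcap_iP_c^iK=\emptyset$ for $c=0,1$. Thus every itinerary is an element of $\Omega$ or a prefix of one.

Conversely, let $c_1c_2\cdots\in\Omega$. The nested compact intervals $\phi_{c_1}\cdots\phi_{c_i}[0,1]$ have a common point. The word $01$ occurs beyond every position, and $\phi_0\phi_1[0,1]\subset(0,1)$, so this point lies in all the corresponding open intervals. Hence every element of $\Omega$ is the itinerary of a vector in $K\cap[-1,1]^2$.

\emph{Instructions.} Probing $z_2$, $z_1$, $z_1-z_2$, $z_1+z_2$ in this order multiplies the vector by a positive scalar. Branching on the first and third probes tests membership in $K$. The test halts if one of these two values is zero.

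To push $c$, test membership in $K$, halt if the test fails, and apply $P_c$. This prepends $c$ to the itinerary.

To pop, apply $P_0^{-1}$, and report $0$ if the result is in $K$. Otherwise apply $P_1^{-1}P_0$, report $1$ if the result is in $K$, and halt if it is not. For a vector of $P_1K$ the first test sees a slope above $3/2$, so it does not halt. Thus the procedure removes and reports the first letter of a non-empty itinerary, and it halts if the itinerary is empty.

To toss, use the fragile probe and then probe $z_2$ of the same stack. To halt, enter a state with no outgoing edge.

Each instruction is now an acyclic piece of the graph. If the first state of a piece has no incoming edge, we add a new state with a $*$ edge to it. From any $(q,z)$ the automaton halts or reaches the start of a piece within a bounded number of steps. At that moment, extend each itinerary to an element of $\Omega$. The automaton follows the run with these stack contents. It halts early only if it operates on a vector outside $K$ or pops from an empty itinerary, and neither happens when all itineraries are infinite. This proves (a) and (b).
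\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Encode the tape symbols of $M$ by distinct binary words of equal length, each beginning with $01$. We use a stack program whose flowchart remembers the state and the scanned symbol, and whose two stacks hold the rest of the tape. A move pushes the code of the written symbol onto one stack and pops a word from the other. The program halts if $M$ halts or if the popped word is not a code. Convert this program into an automaton by Lemma~\ref{lem:stack}, and take its $\delta$-system.

Suppose that $M$ is mortal. With the head placed at the origin, the configurations of $M$ form a compact space, and those that survive $i$ moves form a decreasing sequence of closed sets with empty intersection. So the running time of $M$ is bounded. From any of its own configurations, the program halts or reaches the start of a move in bounded time. Cut the stacks into words at that moment, and replace each word that is not a code by an arbitrary code. This gives a configuration of $M$ whose run the program follows until it halts. The running times of the program and of the automaton are therefore bounded, and Proposition~\ref{prop:transfer}(b) gives linear convergence.

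If $M$ is not mortal, encode a configuration from which it never halts. Both stack contents are in $\Omega$, so Lemma~\ref{lem:stack}(b) and Proposition~\ref{prop:transfer}(c) give a trapped point.
\end{proof}

\section{A Discussion about Convergence without a Rate}\label{sec:norate}

By Lemma~\ref{lem:general}(a), the method behaves well near $S$. One might therefore hope that on a fixed system, global convergence forces some rate, with a constant that may depend on the starting point. This is false for every rate.

\begin{theorem}[Arbitrarily Slow Convergence]\label{thm:slow}
There is a $\delta$-system on which the method converges globally and which has the following property. For every sequence $\eta_j\to0$ there is a starting point such that
\[
\E\,d(x_j,S)^2\ge\Prob\{d(x_j,S)\ge1\}\ge\eta_j\qquad\text{for all sufficiently large }j .
\]
\end{theorem}

\begin{proof}
Take the program with one stack that pops symbols repeatedly and tosses after each $0$. Every element of $\Omega$ has infinitely many zeros, so the program halts almost surely from every configuration. Lemma~\ref{lem:stack}(a) and Proposition~\ref{prop:transfer}(a) give global convergence.

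Given $(\eta_j)$, choose positive integers $n_i$ with $n_{i+1}\ge n_i+2$ such that $\eta_j\le2^{-i}$ for all $j\ge n_i$. Let the stack have zeros exactly at the positions $n_i$, and start at the live point provided by Lemma~\ref{lem:stack}(b). If $n_i\le j<n_{i+1}$, the first $j$ steps of the automaton contain at most $i$ tosses. It survives them with probability at least $2^{-i}\ge\eta_j$, and Proposition~\ref{prop:transfer}(c) applies.
\end{proof}

Linear convergence, although undecidable, always has a finite certificate. One step multiplies $d(x,S)$ by at most a constant, so linear convergence is equivalent to a finite halving time, and this can be verified as in Corollary~\ref{cor:time}. Global convergence is much harder. Recall that a set of integers is $\Pi^1_1$ if it is defined by one universal quantifier over infinite sequences of integers, followed by an arithmetical formula. A $\Pi^1_1$-complete set is not definable by any arithmetical formula, whatever its number of quantifiers \cite[Chapter 16]{Rog}.

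\begin{theorem}[A Fixed Matrix]\label{thm:pi}
There is a computable sequence of $\delta$-systems $Ax\le b^{(N)}$, $N\ge1$, with a common matrix and paving, and with right-hand sides that differ in a single entry, such that
\[
\{N:\text{ the method converges globally on }Ax\le b^{(N)}\}
\]
is $\Pi^1_1$-complete. For every $N$ outside this set there is a trapped point.
\end{theorem}

The two blocks of bounds are not needed if we ask only about a given starting point.

\begin{theorem}[A Fixed System]\label{thm:two}
There are a feasible rational system with a $\delta$-orthonormal paving into two blocks, and a computable sequence of rational points $x^{(N)}$, with the following property. If the $N$th Turing machine halts on the empty input, the method converges from $x^{(N)}$. Otherwise $x^{(N)}$ is trapped.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fixed}. The number of blocks in Theorem~\ref{thm:two} is optimal, since the method always converges when there is a single $\delta$-orthonormal block; see Appendix~\ref{app:general}.

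\section{Conclusion and Related Work}\label{sec:end}

For equations, the parameters of a paving control the block Kaczmarz method \cite{NT}. Briskman and Needell \cite{BN} extended this to obtuse blocks of inequalities, and gave a picture and an experiment showing that other blocks can be harmful. Zhu, Lei and Xie \cite{ZLX} and Zhang, Haddock and Needell \cite{ZHN} proved linear rates without obtuseness for block methods that do not use the pseudoinverse. Our results show what is lost if one keeps the step \eqref{step} and assumes only well-conditioned blocks. There is then no general rate, and no algorithm that recognizes the good instances.

Some properties do survive. Products of projections onto finitely many affine subspaces have bounded orbits, by a theorem of Meshulam \cite{Mes}; Bauschke and Tung \cite{BT} point out the consequence for block Kaczmarz methods. Cycling is known for related undamped active-set iterations, such as the Newton-min method for complementarity problems \cite{BG}. Arbitrarily slow convergence is known for alternating projections in infinite dimensions \cite{BDH}, whereas Theorem~\ref{thm:slow} concerns finitely many half-spaces in $\R^d$.

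We have borrowed several ideas from the theory of computation. The simulation of Turing machines by piecewise affine maps, with stacks stored in Cantor sets, goes back to Moore \cite{Moo}, to Koiran, Cosnard and Garzon \cite{KCG}, and to Siegelmann and Sontag \cite{SS}. Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} used Hooper's theorem to prove that stability of saturated linear systems is undecidable; see also \cite{BBKPT}. Those constructions can use expanding maps, and they control the order of the operations. In our setting every step is an orthogonal projection, the order is random, and the constraints are consistent. The new ingredients are the system (R1)--(W5), which computes under these restrictions, and Lemma~\ref{lem:reset}, which accounts for all other starting points.

\subsection{Future Work}

Our examples rely on exact arithmetic, and their dimension is large. They say nothing about typical systems or about the effect of rounding. It would be interesting to know the least dimension in which convergence is undecidable, and whether two blocks suffice in Theorems~\ref{thm:main}, \ref{thm:slow} and~\ref{thm:pi}. One may also ask whether undecidability begins at exactly the value of $\delta L$ at which convergence can first fail.

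\appendix

\section{Proof of Lemma~\ref{lem:general}}\label{app:general}

\begin{proof}
(a) For a set $J$ of rows, let $S_J$ be the set of points of $S$ at which these rows are tight. There are $H,\eta>0$ with the following property: if $r\le\eta$ and a point of $S$ has slack at most $r$ in every row of $J$, then $S_J$ is non-empty and lies within distance $Hr$ of that point. Indeed, if $S_J$ is empty, then minimizing over $S$ the largest slack in $J$ is a linear program with positive value, and we take $\eta$ below all these values. If $S_J$ is non-empty, we apply Hoffman's theorem to it.

Put $r_0=\eta(1+H)^{-n}$, and suppose that $d(x,S)\le r_0$. Start with $r=d(x,S)$ and with $x_\star$ the point of $S$ nearest to $x$. As long as some row has slack in $(0,r]$ at $x_\star$, let $J$ be the set of all rows with slack at most $r$, replace $x_\star$ by the nearest point of $S_J$, and replace $r$ by $(1+H)r$. Each round increases the number of tight rows, so there are at most $n$ rounds. At the end
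\[
\norm{x-x_\star}\le r\le(1+H)^nd(x,S),
\]
and each row is either tight at $x_\star$ or satisfied on the whole ball of radius $r$ about $x_\star$.

A step from a point $x'$ of this ball is therefore a projection onto an affine space through $x_\star$. Since $\norm{A_{\tau_i}}^2\le2$,
\begin{equation}\label{fejer}
\norm{F_i(x')-x_\star}^2=\norm{x'-x_\star}^2-\norm{F_i(x')-x'}^2\le\norm{x'-x_\star}^2-\tfrac12\norm{(A_{\tau_i}x'-b_{\tau_i})^+}^2 .
\end{equation}
So the iterates remain in the ball. Averaging over $i$, using \eqref{hoffman} and summing over the iterations gives $V(x)\le2mL^2\norm{x-x_\star}^2$.

(b) We have $\E V(x_1)=V(x_0)-d(x_0,S)^2\le(1-1/C)V(x_0)$. Hence $\E\,d(x_j,S)^2\le\E V(x_j)\le C(1-1/C)^jd(x_0,S)^2$.

(c) Each step projects onto one of finitely many affine spaces $a+U$ with $a\perp U$, and the projection of $x$ has squared norm at most $\norm a^2+\norm x^2$.
\end{proof}

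If there is only one block, then $Ax_\star=b$ has a solution. For that point \eqref{fejer} holds for every $x'\in\R^d$, so $V$ is finite everywhere and the method converges globally.

\section{Proofs of Theorems~\ref{thm:pi} and~\ref{thm:two}}\label{app:fixed}

A stack can serve as a counter whose value is the number of ones above its first zero. This number is finite for all contents in $\Omega$. To increment, push $1$. To decrement or detect zero, pop a symbol, and push it back if it is $0$.

A \emph{bounded routine} is built from these operations by composition, branching, and loops of the form ``while the counter is positive, decrement it and run $P$'', where $P$ is a bounded routine that does not touch that counter. By induction on the nesting depth, a bounded routine finishes when it is started at any of its instructions with any stack contents. Every primitive recursive function is computed by a bounded routine \cite{MR}. We let each routine clear its auxiliary counters first, so that its result is correct whenever it is run from its beginning.

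\begin{proof}[Proof of Theorem~\ref{thm:pi}]
Code the finite sequences of natural numbers bijectively by natural numbers, in a standard primitive recursive way. We use Kleene's normal form for $\Pi^1_1$ sets \cite[Chapter 16]{Rog} in the following version. There is a family $(\mathcal T_N)_{N\ge1}$ of sets of finite sequences, each closed under taking prefixes, such that membership in $\mathcal T_N$ is primitive recursive in $N$ and the code of the sequence, and such that
\[
W=\{N:\mathcal T_N\text{ has no infinite branch}\}
\]
is $\Pi^1_1$-complete.

\emph{Reading $N$ from the right-hand side.} We extend the construction of Lemma~\ref{lem:stack} by one register coordinate $\xi\in[-1,1]$ and the three probes
\[
\omega\xi,\qquad\omega(\xi-1),\qquad\omega(\xi-\theta_N),\qquad\text{where }\theta_N=\tfrac43\lambda^N\in(0,1).
\]
They fit into the room left in \eqref{weight}, and they satisfy the other requirements on probes for the same reasons as before. Used $\nu$ times, the first two give the instructions $\xi\leftarrow\lambda\xi$ and $\xi\leftarrow1-\lambda(1-\xi)$. The third compares $\xi$ with $\theta_N$; it halts in case of equality, and it moves $\xi$ towards $\theta_N$. Lemma~\ref{lem:stack} holds as before for programs with these instructions, with $\xi$ included in the configuration.

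The routine \textsc{Read} clears a counter $c$ and then repeats the following pass.
\begin{quote}
Apply $\xi\leftarrow1-\lambda(1-\xi)$ twice. Using a copy of $c$, apply $\xi\leftarrow\lambda\xi$ exactly $c$ times. If $\xi<\theta_N$, return $c$. Otherwise increment $c$.
\end{quote}
Since $\lambda\le1/3$, in a complete pass the value compared with $\theta_N$ lies in $[\frac79\lambda^c,\lambda^c]$. It is less than $\theta_N$ if $c\ge N$, and greater than $\theta_N$ if $c<N$. So \textsc{Read} returns $N$ when it is run from its beginning. Started anywhere else, with any data, it returns or halts in finite time.

\emph{The program.} It has an input stack, and a counter holding the code of a finite sequence $\pi$. It repeats the following loop.
\begin{quote}
Obtain $N$ by \textsc{Read}. Pop the input stack up to and including its first zero, and append to $\pi$ the number of ones that were removed. Halt if $\pi\notin\mathcal T_N$.
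\end{quote}
The arithmetic is done by bounded routines. The flowchart does not depend on $N$, and neither do $\omega$, $\lambda$ and $\eps$. In the resulting $\delta$-system, $N$ occurs only in the constant term of one row (W5).

Every part of the loop ends in finite time from every configuration. An infinite run must therefore reach the top of the loop. From then on it computes $N$ correctly and builds an infinite branch of $\mathcal T_N$. So if $N\in W$, the program halts from every configuration, and Proposition~\ref{prop:transfer}(a) gives global convergence.

If $N\notin W$, let $(n_1,n_2,\dots)$ be an infinite branch of $\mathcal T_N$. We want to supply it as the input $1^{n_1}01^{n_2}0\cdots$, which belongs to $\Omega$ if all $n_i\ge1$. We arrange this at the outset by adding $1$ to every entry of every sequence in every $\mathcal T_N$; this changes neither $W$ nor primitive recursiveness. Started at the top of the loop with this input and with $\pi$ empty, the program never halts. Lemma~\ref{lem:stack}(b) and Proposition~\ref{prop:transfer}(c) give a trapped point.
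\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take a program that uses all its stacks as counters and receives $N$ in one of them. For $i=0,1,2,\dots$ it checks by a bounded routine whether the $N$th Turing machine halts on the empty input within $i$ moves, and it halts if so. Represent an initial counter value $c$ by the rational vector $P_1^cP_0(1,\frac12)$. Counter operations never read below the first zero, so all vectors are in $K$ between instructions and no pop meets an empty itinerary. As noted in the proof of Lemma~\ref{lem:stack}, the automaton then does not halt early. Let $x^{(N)}$ be the corresponding live point.

Now keep only blocks 1 and 2 of the system. The feasible set grows, but by (R1), (W1) and \eqref{clock} it is still contained in $\{h\le h_\star\}$. There are no fragile probes, and Lemma~\ref{lem:sim} applies to every sequence of the two remaining blocks. If the machine never halts, then $h=0$ forever and $x^{(N)}$ is trapped. If it halts, the method almost surely reaches a dead point, and it converges from there by the proof of Lemma~\ref{lem:dead}.
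\end{proof}

\end{document}
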